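\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[breakable]{tcolorbox}
\usepackage[colorlinks=true,linkcolor=purple,citecolor=purple]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\rseq}{\mathbf{r}}
\newcommand{\Alg}{\mathcal{P}}
\newcommand{\PTHR}{\Alg_{\texttt{THR}}}
\newcommand{\CR}{\mathsf{CR}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{\sc The Value of a Faster Store in\\ Caching with Delayed Hits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In caching with delayed hits, a missed page needs $Z$ time steps to come back from the backing store, and further requests for it wait in the meantime. With a cache of size $k$, the best deterministic competitive ratio is $\Theta(Zk)$, and Least Recently Used (LRU) attains it. We ask how much faster the store must be to cancel this loss. That is, we give the policy a delay $Y<Z$ and compare it with the offline optimum at delay $Z$.

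For equal cache sizes $k\ge2$ and all $1\le Y<Z$, we determine the resulting ratio up to absolute constants for four classes of policies. The delay at which a policy breaks even has order $\sqrt Z$ for the best offline policy, $\sqrt{Z/\log k}$ for the best randomized online policy, and $\sqrt{Z/k}$ for the best deterministic online policy. For LRU and every other deterministic online marking policy, it has order $(Z/k)^{1/3}$, so marking is no longer optimal. Moreover, shortening the delay by one step can \emph{increase} the optimal latency by a factor of $\Theta(Z)$. For deterministic online policies, we also find the tight tradeoff between speed and space, against an optimum with any cache size $2\le h\le k$.
\end{abstract}

\section{Introduction}

An operator who is unhappy with the latency of a cache can change its eviction policy, enlarge it, or shorten the trip to the backing store. Classical competitive analysis has much to say about the first two options~\cite{ST85,FKL+91}. It makes the third look trivial: halving the price of a miss halves the cost of every schedule.

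This stops being true once requests arrive faster than fetches complete. In the \emph{delayed-hits} model of Atre, Sherry, Wang and Berger~\cite{ASWB20}, a fetch lasts $Z$ time steps, and all requests for the page during that time wait for the same fetch. The delay then determines which requests share a fetch and when the cache can change. Work on this model has addressed several questions:
\begin{itemize}
\item \emph{``How much must an online policy lose?''} Manohar and Williams~\cite{MW20} showed that deterministic policies with $k$ cache slots have competitive ratio $\Omega(Zk)$. They also showed that turning a miss into a hit can raise the total latency.
\item \emph{``Are the familiar policies good enough?''} Gurushankar, Singer and Subercaseaux~\cite{GSS25} matched this bound with LRU and, more generally, with every marking policy. Their paper is our starting point.
\item \emph{``What about richer systems?''} There are guarantees for files of different sizes~\cite{ZTL+22}, for weighted pages~\cite{SPAA26}, and for deterministic and randomized policies in distributed caches~\cite{LTC+26}.
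\end{itemize}
As far as we know, all of these results compare a policy with an optimum that fetches at the same speed. We ask: \emph{how much faster must the store be for a policy to do as well as the clairvoyant optimum did with the old store?} This is the caching counterpart of speed augmentation in scheduling, due to Kalyanasundaram and Pruhs~\cite{KP00}.

One cannot answer it by rescaling the known bounds. Table~1 of~\cite{GSS25} gives a sequence that needs fewer misses at delay $2$ than at delay $1$, although its latency is still lower at delay $1$. In fact, the latency itself can move in the wrong direction, and by a large factor.

\begin{tcolorbox}[colframe=blue!50!black,colback=blue!10!white,title=Example 1,breakable]
A cached page $a$ is requested at every step before time $300$, except that an uncached page $x$ is requested at times $0$, $100$ and $199$. From time $300$ there are $100$ consecutive requests for $x$, and then $100$ for each cached page other than $a$.

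With delay $101$, the request at time $100$ joins the first fetch of $x$. We discard that copy, so the request at time $199$ starts a new fetch. It completes at time $300$, just as $a$ becomes useless. The total latency is $101+1+101=203$.

With delay $100$, discarding the first copy makes the request at time $100$ start the second fetch, and the request at time $199$ joins it. Page $x$ now comes back at time $200$, when every cached page is still needed. Whatever we evict, the total latency is at least $2500$ (see the proof of Lemma~\ref{lem:burst}).
\end{tcolorbox}

Our main result, Theorem~\ref{thm:main}, answers the question for equal cache sizes $k\ge2$ and every pair of delays $Y<Z$. The best deterministic online policy breaks even when $Y$ has order $\sqrt{Z/k}$. LRU needs $Y$ of order $(Z/k)^{1/3}$, as does every deterministic online marking policy. Thus the optimality of marking proved in~\cite{GSS25} does not survive a large speedup. It is restored by a simple policy that protects a page only after $Y$ requests for it. The theorem also gives tight bounds for randomized and offline policies.

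Theorem~\ref{thm:space} lets the optimum have a smaller cache, of size $h\ge2$, and gives the tight deterministic ratio in all four parameters. At equal delays it is $\Theta(1+hZ/(k-h+1))$, a delayed-hits form of the Sleator--Tarjan bound.

\subsection{Background}

We build on several earlier ideas. Phases are classical~\cite{ST85,FKL+91}, and their analysis under delayed hits is from~\cite{GSS25}. Sending a burst of requests to a page that the policy lacks is the method of~\cite{MW20}. Paying for several requests before committing to a page is the rent-or-buy rule of~\cite{KMRS88}. Our randomized policy calls the paging algorithm of Blum, Burch and Kalai~\cite{BBK99}, and uses the random evictions of Fiat \emph{et al.}~\cite{FKL+91}. Following a simulated classical cache appears in~\cite{ZTL+22}. It also appears, together with time windows fixed by the input, in work of Lu, Ren and Liu~\cite{LRL26} on a model where the algorithm chooses how long requests wait.

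The main new ingredient is a finer lower bound on the optimum. The superphase argument of~\cite{GSS25} finds one miss in a stretch of at least $Z$ steps. A policy with a much faster store may turn over its cache many times in such a stretch, so we must also charge the optimum for its delayed hits. A fetch costs $Z$ to start, and can serve $j$ further requests spaced $\ell$ apart for about $j^2\ell$ more. For $\ell\le Z$, the best price per request therefore has order $\sqrt{Z\ell}$. This is the source of the square roots in our bounds.

\section{Two-delay model}

\subsection{Model description}

We use the finite-state machine of~\cite{GSS25}, restated here in words. A \emph{system} has an integer delay $D\ge1$ and a cache size $k$. Its cache starts as $[k]=\{1,\dots,k\}$, and it receives requests $\rseq=(r_1,\dots,r_T)\in[n]^T$. Step $t$ has two parts.
\begin{itemize}
\item If the request at time $t-D$ was a miss, its page \emph{lands}. The schedule discards either this page or one cached page, and the other $k$ pages form the cache at time $t$. If nothing lands, the cache does not change.
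\item Request $r_t$ is a \emph{hit}, with latency $0$, if its page is cached. It is a \emph{delayed hit}, with latency $D-i$, if the same page missed at time $t-i$ for some $0<i<D$. Otherwise it is a \emph{miss}, with latency $D$.
\end{itemize}
We say that a miss at time $t$ starts a \emph{flight}, which \emph{serves} the requests for its page during $[t,t+D)$. A page is \emph{absent} if it is neither cached nor in flight. An absent page stays absent until its next request, which is a miss.

\subsection{Policies and optimization}

A \emph{policy} assigns a schedule to each request sequence. It is \emph{online} if its choice at time $t$ depends only on $r_1,\dots,r_t$ and on its random bits, if any. We write $\cost_{D,k}(\rseq,\Alg)$ for the total latency of policy $\Alg$, and $\OPT_{D,k}(\rseq)$ for the least total latency of any schedule.

Throughout, the policy has delay $Y$ and cache size $k$. It is compared with a \emph{reference} system that has delay $Z$ and cache size $h$, where
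\[
1\le Y\le Z,\qquad 2\le h\le k,\qquad d:=k-h+1.
\]
Both systems receive the same requests at the same times. Asymptotic notation hides only absolute constants.

\begin{definition}[Competitive ratio]
$\CR(\Alg)$ is the infimum of all $c$ such that, for each $n$, there is a $\beta$ with
\[
\E[\cost_{Y,k}(\rseq,\Alg)]\le c\cdot\OPT_{Z,h}(\rseq)+\beta
\]
for every fixed request sequence $\rseq$ over $[n]$.
\end{definition}

This ratio can be less than $1$, and it makes sense for offline policies too.

Cut time greedily into \emph{phases}, each a longest interval in which at most $k$ distinct pages are requested. Following~\cite{GSS25}, a policy is \emph{marking} if it never discards a page that was requested earlier in the current phase. LRU, which discards the least recently requested of the $k+1$ candidates, is marking. An interval with at most $k$ distinct pages meets at most two phases, since a whole phase and the next request involve $k+1$ pages.

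\subsection{Model properties}

The first property is from~\cite{GSS25}.

\begin{proposition}\label{prop:mark}
Run a marking policy, and let $t_1$ be the first request time of page $p$ in some phase. Within this phase, $p$ is cached at all times from $t_1+Y$ on, and a request for $p$ at time $t$ has latency at most $\max\{0,t_1+Y-t\}$. Hence each phase costs at most $kY^2$.
\end{proposition}

\begin{proof}
After step $t_1$, the page is cached or is on a flight that lands by time $t_1+Y$. It is not discarded during the rest of the phase.
\end{proof}

The second property lets us design policies without tracking flights. A \emph{plan} is a sequence of sets $C_0=[k],C_1,C_2,\dots$, each of size at most $k$. A \emph{load} is a pair $(t,p)$ with $p\in C_t\setminus C_{t-1}$, and request $t$ is \emph{unplanned} if $r_t\notin C_t$. To \emph{follow} the plan, discard a page landing at time $t$ if it is outside $C_t$, and otherwise discard a cached page outside $C_t$. Such a page exists because there are $k+1$ candidates.

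\begin{proposition}\label{prop:plan}
Following a plan at delay $Y$ costs at most $Y$ per unplanned request plus $Y^2$ per load.
\end{proposition}

\begin{proof}
No request costs more than $Y$. Consider a maximal interval of times with $p\in C_t$. Page $p$ is not discarded in it. If the interval contains time $0$, all its requests for $p$ are hits. Otherwise it begins with a load. In that case $p$ is cached within $Y$ steps of its first request in the interval, so at most $Y$ of these requests fail to hit.
\end{proof}

\section{Tight bounds for a faster store}

\begin{tcolorbox}[colback=green!10!white]
\begin{theorem}\label{thm:main}
Let $h=k\ge2$ and $1\le Y<Z$. Up to absolute constant factors, the competitive ratios are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
\toprule
Policy & Ratio & Break-even $Y^*$\\
\midrule
Best offline & $Y^2/Z+Y/\sqrt{kZ}$ & $\sqrt Z$\\
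Best randomized online & $(Y^2\log k)/Z+Y/\sqrt{kZ}$ & $\sqrt{Z/\log k}$\\
Best deterministic online & $kY^2/Z+Y\sqrt{k/Z}$ & $\sqrt{Z/k}$\\
Any deterministic online marking & $kY^2/Z+\sqrt{kY^3/Z}$ & $(Z/k)^{1/3}$\\
\bottomrule
\end{tabular}
\end{center}
In particular, for absolute constants $c,C>0$, each ratio is below $1$ if $Y\le cY^*$ and above $1$ if $Y\ge CY^*$. The policies attaining these ratios do not depend on $Z$.
\end{theorem}
\end{tcolorbox}

Thus, whenever $Z\ge kY^2$, LRU is worse than the best deterministic online policy by a factor of $\Theta(\sqrt Y)$. We first introduce two tools, allowing $h\le k$ for use in Section~\ref{sec:space}. In all upper bounds, we fix $\rseq$ and an optimal reference schedule, and put $L=\OPT_{Z,h}(\rseq)$. This schedule has at most $L/Z$ flights.

\subsection{Windows}

Suppose that $[T]$ is cut into consecutive intervals $I_1,\dots,I_m$, called \emph{windows}. Let $n_i(p)$ be the number of requests for $p$ in $I_i$, and let $H_i$ be the reference cache at the step before $I_i$. For an integer $b\ge1$, define the \emph{uncovered demand}
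\[
U_b=\sum_{i=1}^m\ \sum_{p\notin H_i}\min\{n_i(p),b\}.
\]
The next lemma bounds it even when the windows are much shorter than $Z$.

\begin{lemma}[Reference lower bound]\label{lem:charge}
If all windows except possibly the last have length at least $\ell$, then
\[
U_b\le 2L\left(\frac bZ+\sqrt{\frac b{\ell Z}}\right).
\]
\end{lemma}

\begin{proof}
For each $i$ and $p\notin H_i$, select the first $\min\{n_i(p),b\}$ requests for $p$ in $I_i$. Assign each selected miss or delayed hit to the flight serving it. Assign each selected hit to a flight of its page that landed in $I_i$; there is one because $p\notin H_i$. A flight receives at most $b$ requests from each window.

Fix an integer $s\ge1$ and a flight landing in $I_a$, taking $a=m$ if it lands after time $T$. It receives nothing from later windows, and at most $(s+1)b$ requests from windows with indices in $[a-s,a]$. Any earlier request assigned to it is served by it, and waits through all of $I_{a-s},\dots,I_{a-1}$. Such a request has latency at least $s\ell$, so there are at most $L/(s\ell)$ of them over all flights. Therefore
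\[
U_b\le (s+1)b\,\frac LZ+\frac L{s\ell}.
\]
Taking $s=\lceil\sqrt{Z/(b\ell)}\,\rceil$ gives the claim.
\end{proof}

\subsection{The threshold policy}

A marking policy must keep a page after a single request, although the eviction this forces may cost about $Y^2$. The following policy waits for $Y$ requests.

\begin{definition}[Threshold policy]
$\PTHR$ works in \emph{rounds}. Each page has a counter, which is zero when a round begins. A request increments the counter of its page unless that counter already equals $Y$. The round ends as soon as the counters sum to $(k+1)Y$. The policy follows the plan in which $C_t$ consists of the pages whose counters equal $Y$ just before step $t$.
\end{definition}

Before each step the counters sum to less than $(k+1)Y$, so $|C_t|\le k$.

\begin{tcolorbox}[colframe=blue!50!black,colback=blue!10!white,title=Example 2]
For $k=Y=2$, the requests $(1,1,1,2,3,1,2,4)$ form one round. The plan is empty at steps $1$ and $2$, equals $\{1\}$ at steps $3$ to $7$, and equals $\{1,2\}$ at step $8$.
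\end{tcolorbox}

\subsection{Proving Theorem~\ref{thm:main}}

The theorem follows from three lemmas. The first gives the upper bounds, and the other two match their first and second terms.

\begin{lemma}[Upper bounds]\label{lem:upper}\leavevmode
\begin{enumerate}
\item $\CR(\PTHR)\le\frac6d\big(kY^2/Z+Y\sqrt{k/Z}\big)$.
\item If $h=k$, every marking policy has ratio at most $6\big(kY^2/Z+\sqrt{kY^3/Z}\big)$.
\item For every $\rseq$, $\OPT_{Y,k}(\rseq)\le29\big(Y^2/Z+Y/\sqrt{kZ}\big)\OPT_{Z,k}(\rseq)$.
\item If $h=k$, a randomized online policy that does not depend on $Z$ has ratio $O\big((Y^2\log k)/Z+Y/\sqrt{kZ}\big)$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Lower bounds from bursts]\label{lem:burst}\leavevmode
\begin{enumerate}
\item Every deterministic online policy has ratio at least $(h-1)Y^2/(8dZ)$.
\item If $h=k$, every randomized online policy has ratio $\Omega((Y^2\log k)/Z)$.
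\item If $h=k$ and $Y<Z$, every policy, even offline, has ratio at least $Y^2/(12Z)$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Lower bounds from late requests]\label{lem:late}\leavevmode
\begin{enumerate}
\item If $Z\ge64kY^2$, every deterministic online policy has ratio $\Omega\big(\frac Yd\sqrt{k/Z}\big)$.
\item If $Z\ge64kY^2$ and $h=k$, every policy, even offline, has ratio $\Omega(Y/\sqrt{kZ})$.
\item If $Z\ge16kY$ and $h=k$, every deterministic online marking policy has ratio $\Omega(\sqrt{kY^3/Z})$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Here $d=1$. Lemma~\ref{lem:upper} gives all four upper bounds, and Lemma~\ref{lem:burst} shows that the first term of each row is necessary. Lemma~\ref{lem:late} does the same for the second term when its hypothesis on $Z$ holds. If $Z<64kY^2$, the second term in each of the first three rows is at most a constant times the first. If $Z<16kY$, the same is true in the last row. The break-even statements follow by substitution.
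\end{proof}

\subsection{Policy upper bounds}

\begin{proof}[Proof of Lemma~\ref{lem:upper}(i)]
Use the $m$ rounds as windows. The unplanned requests are exactly those that increment a counter, so a round has at most $(k+1)Y$ of them. It also has at most $k$ loads. By Proposition~\ref{prop:plan}, the total latency is at most $3kY^2m$.

A completed round has length at least $kY$. Its counters sum to $(k+1)Y$, of which the pages of $H_i$ contribute at most $hY$. By Lemma~\ref{lem:charge},
\[
(m-1)dY\le U_Y\le2L\left(\frac YZ+\frac1{\sqrt{kZ}}\right).
\]
Multiplying by $3kY/d$ gives the claim, with additive term $3kY^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:upper}(ii)]
Close a window as soon as it has both length at least $kY$ and at least $k+1$ distinct pages. Without its last request, any window either is shorter than $kY$ or meets at most two phases. By Proposition~\ref{prop:mark}, it costs at most $2kY^2+Y\le3kY^2$. Each closed window contains a request outside $H_i$, so
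\[
m-1\le U_1\le2L\left(\frac1Z+\frac1{\sqrt{kYZ}}\right).
\]
Multiplying by $3kY^2$ gives the claim.
\end{proof}

For the other two parts, put $g=\lfloor k/2\rfloor\ge k/3$ and use windows of length $gY$, the last possibly shorter. Lemma~\ref{lem:charge} and the bound on the number of flights give
\begin{equation}\label{eq:grid}
U_Y\le4L\left(\frac YZ+\frac1{\sqrt{kZ}}\right),\qquad
\sum_{i<m}|H_{i+1}\setminus H_i|\le\frac LZ.
\end{equation}
Both parts rest on the following lemma.

\begin{lemma}\label{lem:base}
Let $B_1=[k],B_2,\dots,B_m$ be sets of $k$ pages, and put
\[
V_i=\sum_{p\notin B_i}\min\{n_i(p),Y\},\qquad V=\sum_iV_i,\qquad N=\sum_{i<m}|B_{i+1}\setminus B_i|.
\]
There is a randomized policy with expected latency at most $7YV+Y^2N$. It is online if it is given each $B_i$ when $I_i$ begins.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:upper}(iii)]
Take $h=k$, apply Lemma~\ref{lem:base} with $B_i=H_i$, and use~\eqref{eq:grid}. Some outcome of the random choices costs no more than the expectation.
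\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:upper}(iv)]
We use this theorem of~\cite{BBK99} on classical paging. Suppose an offline strategy with $k$ slots pays $1$ to load a page, and may instead \emph{rent} an uncached page for one request at price $1/\rho$, where $\rho\ge1$. Then some randomized online paging algorithm with $k$ slots has, on every fixed sequence, an expected number of faults at most $O(\rho+\log k)$ times the offline cost, up to an additive constant. As usual, we may assume that it starts from $[k]$ and changes its cache only by loading a page on which it faults.

Simulate this algorithm with $\rho=\lceil\log_2k\rceil$. In each window, forward to it each of the first $Y$ requests for each page, independently with probability $1/Y$. Let $B_i$ be its cache when $I_i$ begins, and let $F$ be its number of faults. Compare it with the strategy that holds $H_i$ during $I_i$ and rents all other pages. That strategy has expected cost at most $L/Z+U_Y/(Y\rho)$. So, up to an additive constant,
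\[
\E F=O\left(\frac{L\log k}Z+\frac{U_Y}Y\right).
\]

Clearly $N\le F$. Now condition on the past when $I_i$ begins, take $p\notin B_i$, and put $u=\min\{n_i(p),Y\}$. With probability $1-(1-1/Y)^u\ge u/(2Y)$, some request for $p$ in $I_i$ is forwarded, and the first such request is a fault. Hence $\E V\le2Y\,\E F$. Lemma~\ref{lem:base}, run with independent randomness, gives expected latency at most $15Y^2\,\E F$. The claim follows from~\eqref{eq:grid}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:base}]
We follow a plan that is set to $B_i$ when $I_i$ begins. A page becomes \emph{heavy} at its $Y$th request in the window, so at most $g$ pages become heavy. If a page outside the plan becomes heavy, we \emph{swap} it into the plan, in place of a uniformly random non-heavy member. The swap takes effect after the current step. Thus the plan always consists of the heavy pages and some non-heavy pages of $B_i$.

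Let $j\le V_i/Y$ be the number of pages outside $B_i$ that become heavy. Each causes one swap. Just before a page of $B_i$ becomes heavy, $B_i$ has at least $k-g\ge k/2$ non-heavy pages, and at most $j$ of them are outside the plan. The process has so far treated these pages symmetrically. So this page causes a swap with probability at most $2j/k$. The number $\sigma_i$ of swaps in the window therefore satisfies
\[
\E\sigma_i\le j+g\cdot\frac{2j}k\le\frac{2V_i}Y.
\]

Only the first $Y$ requests for a page in a window can be unplanned. For a page of $B_i$, this also requires that a swap removed it. So $I_i$ has at most $V_i+Y\sigma_i$ unplanned requests. Its swaps and the subsequent change to $B_{i+1}$ cause at most $2\sigma_i+|B_{i+1}\setminus B_i|$ loads. By Proposition~\ref{prop:plan}, the expected latency is at most $YV+3Y^2\sum_i\E\sigma_i+Y^2N\le7YV+Y^2N$.
\end{proof}

\subsection{Policy lower bounds}

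Each construction repeats a \emph{stage} arbitrarily often on a fixed set of pages. If a stage costs the policy at least $\alpha$ in expectation and costs some reference schedule at most $\alpha'$, the ratio is at least $\alpha/\alpha'$.

The model has no idle steps, so we pass time with requests for page $1$, called \emph{fillers}. Let $A=\{2,\dots,k+2\}$. We use three blocks:
\begin{itemize}
\item A \emph{burst} for $p$ is $Y$ requests for $p$, followed by $Y$ fillers.
\item A \emph{sweep} is one request for each page of $A$, followed by $Y$ fillers.
\item A \emph{reset} is a sweep followed by $Z$ more fillers.
\end{itemize}
After $Y$ consecutive fillers, the policy has no page other than $1$ in flight. Since $|A|>k$, some page of $A$ is then absent. A burst for an absent page costs at least $Y+(Y-1)+\dots+1\ge Y^2/2$.

In constructions using $A$, the reference holds page $1$ and $h-1$ pages of $A$. The other $d+1$ pages of $A$ are its \emph{holes}. If it begins a reset with no flights, it can end the reset with any desired holes and no flights, by following the constant plan equal to the desired cache. Only old or new holes can miss, so this costs at most $2(d+1)Z\le4dZ$.

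\begin{proof}[Proof of Lemma~\ref{lem:burst}(i) and (ii)]
These adapt the arguments of~\cite{MW20} and~\cite{FKL+91}. For (i), a stage is a reset followed by $h-1$ bursts, each for a page of $A$ that is absent for the policy. The reference acquires all these pages during the reset. It pays at most $4dZ$, and the policy pays at least $(h-1)Y^2/2$.

For (ii), follow the reset with bursts for independent uniform pages of $A$, stopping once $k-1$ distinct pages have had a burst. The reference pays at most $4Z$. The expected number of bursts is $(k+1)\sum_{j=3}^{k+1}1/j=\Omega(k\log k)$. Given the past, each burst is for an absent page with probability at least $1/(k+1)$. So the policy pays $\Omega(Y^2\log k)$ in expectation.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:burst}(iii)]
We generalize Example~1. There are $k+1$ pages: the set $B=\{2,\dots,k\}$ and two pages $a,x$, initially $a=1$ and $x=k+1$. Put
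\[
(X,v)=\begin{cases}(\{0\},\,Y)&\text{if }Z\ge2Y,\\(\{0,Y,2Y-1\},\,2Y)&\text{if }Y<Z<2Y,\end{cases}
\qquad u=Z+\max X.
\]
In both cases $v\notin X$ and $v+Y\le u$. In the second case $Y\ge2$. Number the steps of a stage starting from $-2Y$. Up to time $u-1$, request $x$ at the times in $X$ and $a$ at all other times. From time $u$, make a run of $Y$ requests for $x$, and then a run of $Y$ requests for each page of $B$. In the next stage, $a$ and $x$ exchange roles.

The reference holds $B\cup\{a\}$ before time $u$. In the second case, its first flight of $x$ serves the request at time $Y$ and lands at time $Z\le2Y-1$. So in both cases the request at time $\max X$ is a miss, and lands at time $u$. The reference then replaces $a$ by $x$. It pays at most $3Z$ in the stage.

Now take any schedule with delay $Y$. Call a miss \emph{costly} if it is for $a$ at a time in $[-2Y,v]$, or if it is the first request of one of the final runs. Of the $Y$ requests starting at a costly miss, all lie in the stage and all but at most two are for the same page. Its flight therefore costs at least $Y+\sum_{j=1}^{Y-3}j\ge Y^2/4$, where an empty sum is zero. It suffices to show that every stage has a costly miss.

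Suppose a stage has none. Then nothing misses during $[-2Y,-1]$, so at time $-1$ there are no flights and $a$ is cached. At each time exactly one page is uncached. We claim that this page is $x$ throughout $[-1,v]$. Otherwise, let $t$ be the first time in this range at which some $q\ne x$ is uncached. Either $t=-1$ or $q$ has just been evicted, so $q$ has no earlier flight in progress. Its first request from time $t$ on is thus a miss. If $q\in B$, this request begins its run. If $q=a$, it comes by time $v$, since $a$ is requested at time $v$. Either way the miss is costly, which proves the claim.

It follows that $x$ misses at time $0$ and is discarded at time $Y$. In the second case it misses again at time $Y$, has a delayed hit at time $2Y-1$, and is discarded at time $2Y$. In both cases $x$ is absent at time $v$. Its next request is at time $u$ and is a costly miss, a contradiction.
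\end{proof}

The remaining constructions place many bursts just before a reference flight lands, where delayed hits are cheap.

\begin{proof}[Proof of Lemma~\ref{lem:late}(i) and (ii)]
Put $m=\lfloor\sqrt{Z/k}/(8Y)\rfloor\ge1$. A stage begins with a reset. Number the following steps from $0$. They contain a sweep, then fillers, then $(k+1)m$ bursts for pages of $A$ ending at time $Z-1$, and finally $Z$ fillers. This fits, because the sweep has length $k+1+Y\le2kY\le Z/32$ and the bursts have total length
\[
W=2Y(k+1)m\le3kmY\le3Z/64.
\]

During the reset, the reference takes as its holes the $d+1$ pages with the fewest bursts in this stage. Together they have at most $(d+1)m$ bursts. It keeps this cache for the rest of the stage. Each hole misses in the sweep at a time in $[0,k]$, and lands in $[Z,Z+k]$. A request for it in a burst therefore waits at most $W+k\le4kmY$ steps. The reference pays at most
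\[
(d+1)\big(2Z+Z+mY\cdot4kmY\big)\le7dZ.
\]

For (i), give every burst to a page that is absent for the policy. The policy pays at least $kmY^2/2=\Omega(Y\sqrt{kZ})$. For (ii), let the bursts make $m$ passes through $A$. Under any schedule with delay $Y$, some page of $A$ is absent when a pass begins, and stays absent until its burst. So the schedule pays at least $mY^2/2=\Omega(Y\sqrt{Z/k})$. Dividing by $7dZ$ proves both claims.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:late}(iii)]
Use the pages $[k]$ and $x=k+1$. Start the sequence by requesting each page of $[k]$ once. A \emph{lap} consists of one request for $x$, then $2Y$ fillers, then $k-1$ bursts, and then one request for each page of $[k]$. Each burst is for the unique page that the policy has uncached just before the burst. A lap has length $2kY+k+1\le4kY$.

We maintain the invariant that, before each lap, the pages requested in the current phase are exactly $[k]$. The request for $x$ then opens a new phase. Just before each burst, Proposition~\ref{prop:mark} shows that all pages requested in this phase are cached, including $x$ and $1$. The last $Y$ requests were fillers, so the uncached page is absent. It is also new to the phase. Hence the first $k-2$ bursts bring the phase to $k$ distinct pages, and the last burst opens another phase with a page of $[k]$. The end of the lap restores the invariant, and fillers between laps preserve it. Every lap thus costs the policy at least $(k-1)Y^2/2$, although it requests $x$ only once.

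Put $m=\lfloor\frac14\sqrt{Z/(kY)}\rfloor\ge1$. A stage has exactly $Z$ steps: one lap, then fillers, then $m$ laps. This fits because $4kY(m+1)\le2\sqrt{kYZ}\le Z/2$. The reference holds $[k]$ forever. The first request of a stage is a miss, and its flight serves the other $m$ requests for $x$, each with latency at most $4kYm$. So the reference pays at most $Z+4kYm^2\le5Z/4$. The policy pays at least $m(k-1)Y^2/2=\Omega(\sqrt{kY^3Z})$.
\end{proof}

\section{Trading speed for space}\label{sec:space}

We now let the reference have a smaller cache. Well-timed flights can act as extra storage for it, so the relevant size is not $h$ but
\[
h^*=\min\{k,\ h+Z/Y\}.
\]

\begin{tcolorbox}[colback=green!10!white]
\begin{theorem}\label{thm:space}
For $2\le h\le k$ and $1\le Y\le Z$, the best ratio of a deterministic online policy is
\[
\Theta\left(\frac1{k-h+1}\left(\frac{h^*Y^2}Z+\frac{kY}Z+Y\sqrt{\frac kZ}\right)\right).
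\]
It is attained by $\PTHR$ if $h^*=k$, and by LRU otherwise. For $Y=Z$, it equals $\Theta\big(1+\frac{hZ}{k-h+1}\big)$ and is always attained by LRU.
\end{theorem}
\end{tcolorbox}

We need one more bound in each direction.

\begin{lemma}\label{lem:space-ub}
Every marking policy has ratio at most $Y/Z+(6Y+2hY^2/Z)/d$.
\end{lemma}

\begin{lemma}\label{lem:space-lb}
If $Z\ge\max\{2Y,6k\}$, every deterministic online policy has ratio $\Omega\big(\mu Y^2/(kZ)\big)$, where $\mu=\min\{k,Z/Y\}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:space}]
If $h^*=k$, the upper bound is Lemma~\ref{lem:upper}(i). Otherwise $h^*Y^2/Z=hY^2/Z+Y$, and it follows from Lemma~\ref{lem:space-ub} and $d\le k$.

Let $R$ be the ratio of any deterministic online policy. Lemma~\ref{lem:burst}(i) gives $dR=\Omega(hY^2/Z)$. Also $R\ge Y/Z$: repeatedly request an absent page of $A$ once and then send $Y$ fillers, while the reference keeps its initial cache. Since $k<d+h$, these two bounds give $dR=\Omega(kY/Z)$.

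Next, $dR=\Omega(\mu Y^2/Z)$. If $h\ge k/2$ or $Z<2Y$, this holds because $\mu\le2h$. If $Z<6k$, it holds because $\mu Y^2\le YZ<6kY$. In the remaining case $d>k/2$ and Lemma~\ref{lem:space-lb} applies. As $h^*\le h+\mu$, we obtain $dR=\Omega(h^*Y^2/Z)$.

The third term is Lemma~\ref{lem:late}(i) when $Z\ge64kY^2$. For smaller $Z$ it is dominated by the other two. Indeed, if $h^*=k$ then $Y\sqrt{k/Z}\le8h^*Y^2/Z$, and otherwise $Y\sqrt{k/Z}\le Y+kY/Z\le h^*Y^2/Z+kY/Z$.

Finally, for $Y=Z$ we have $h\le h^*\le h+1$, $\sqrt{kZ}\le k+Z$ and $k=d+h-1$. The ratio simplifies as stated, and Lemma~\ref{lem:space-ub} matches it for all $h$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:space-ub}]
Call a request \emph{bad} if its latency under the policy exceeds $Y/Z$ times its reference latency. The other requests cost the policy at most $(Y/Z)L$ in total.

We claim that a phase has at most $2Z+hY$ bad requests. Let it begin at time $\tau$, and apply Proposition~\ref{prop:mark} to three kinds of pages.
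\begin{itemize}
\item Pages whose first request in the phase is before $\tau+Z$ have bad requests only before $\tau+2Z$.
\item Pages in the reference cache at time $\tau+Z-1$ have at most $Y$ bad requests each.
\item Any other page is absent for the reference at time $\tau+Z-1$, so its first request in the phase is a reference miss. A request for it $j<Y$ steps later costs the reference $Z-j$, and costs the policy at most $Y-j\le(Y/Z)(Z-j)$. Its later requests in the phase are hits for the policy. None is bad.
\end{itemize}
This proves the claim.

Now use a variant of the superphases of~\cite{GSS25}. Each window consists of $Z$ steps followed by a \emph{tail}, the shortest interval with $k+1$ distinct pages. The last window may be incomplete. A tail without its last request meets at most two phases, so a window has at most $Z+2(2Z+hY)+1\le6Z+2hY$ bad requests.

In a complete window, at least $d$ pages requested in the tail are outside the reference cache at the step before the tail. Each has a flight that starts no later than the tail ends and lands no earlier than the tail begins. These flights start within the window. So there are at most $L/(dZ)$ complete windows, and the bad requests cost at most $Y(6Z+2hY)(1+L/(dZ))$.
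\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:space-lb}]
Put $J=\min\{k,\lfloor Z/(2Y)\rfloor\}\ge\mu/4$ and $q=\lceil2k/J\rceil$, so that $2k\le qJ\le3k$. Take disjoint sets $A_1,\dots,A_J$ of $q$ pages each, all outside $[k]$. A stage has three parts.
\begin{itemize}
\item For $j=1,\dots,J$, request each page of $A_j$ once and then send $Y$ fillers. This takes $J(q+Y)\le3k+Z/2\le Z$ steps. Pad it with fillers to exactly $Z$ steps.
\item For $j=1,\dots,J$, send $q$ fillers and then $Y$ requests for one page $p_j\in A_j$.
\item Request page $2$ once, and send $Z$ fillers.
\end{itemize}
After the first part, the policy has no page of any $A_j$ in flight, and at most $k/q\le J/2$ of these sets are fully cached. Choose $p_j$ to be absent in each of the others, and arbitrarily in the rest. The policy pays at least $JY^2/4$.

The reference begins the stage with cache $[h]$ and misses on every page of every $A_j$. The pages of $A_j$ land during the $q$ fillers just before the run of $p_j$. So the slot of page $2$ can hold $p_1,\dots,p_J$ in turn, and the second part is free. The third part restores the cache $[h]$. The reference pays at most $(3k+1)Z$.
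\end{proof}

\section{Discussion}

Speed and space remove the $\Theta(Zk)$ loss at different rates. At equal delays, a deterministic online policy needs a cache $\Omega(Z)$ times as large as the reference's to get a constant ratio. At equal cache sizes, a store $O(\sqrt{kZ})$ times as fast is enough, provided $Z\ge k$ so that such a delay is available. With LRU, the corresponding factor is $k^{1/3}Z^{2/3}$. The reference in Lemma~\ref{lem:late}(iii) never changes its cache, so this weakness of LRU appears even against a static cache.

Theorem~\ref{thm:main} also bears on the question in~\cite{GSS25} of where the factor $Z$ comes from. For every $Y<Z$, the best deterministic ratio is $\Theta(k)$ times the offline ratio, just as in classical paging. At $Y=Z-1$, even a policy that knows the whole sequence loses a factor of $\Theta(Z)$.

Several questions remain. We have not determined the randomized ratio for $h<k$, and our statements exclude a reference with a single cache slot. Theorem~\ref{thm:space} chooses between two policies using $Z$ and $h$; is there one simple policy that is optimal against all references at once? Finally, our results concern worst cases, and several constructions depend on knowing exactly when a flight lands. It would be useful to learn which of the gaps persist under random delays, or on real traces.

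\end{document}
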